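# Sensor thresholds for LMI observers of random Lur'e-type networks, with or without a reconstructed nonlinear output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injecting a reconstructed nonlinear output into a Luenberger observer can greatly lower the gains returned by a linear matrix inequality (LMI). We ask how many sensors this LMI needs to stay feasible at every coupling strength, and how many the injection saves. It saves none: with finite slope bounds and unrestricted gains, the LMI is feasible exactly when the classical one is. We then consider $n$-node Wilson–Cowan networks with a uniform leak, bi-orthogonally invariant random connectivity, and independent Gaussian sensors that leave $d$ directions unmeasured. With probability tending to one, the LMI is feasible at all couplings if $d\le(\sqrt{2/3}-\varepsilon)\sqrt n$, and fails at large couplings if $d\ge(1+\varepsilon)\sqrt n$. When the connectivity has bounded condition number, the transition is sharp and occurs at $d=\sqrt{2n/3}$. For Gaussian connectivity and $d/n\to\alpha\in(0,1)$, we compute the limit of the largest feasible coupling. The limitation comes from the LMI: in the same random model, the measured and reconstructed outputs determine the entire nonlinear term for $d\le0.11\,n$.

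## 1. Introduction

Many neural population models are Lur'e-type systems, in which linear dynamics are coupled through monotone activation functions. Their sensors often record mixtures of nodes. The usual observer for such a model copies the dynamics and adds output corrections, with gains obtained from a circle-criterion LMI [2, 3].

These gains can become very large when the coupling is strong. Annabi [1] reconstructs the output derivative by sliding modes and feeds it to the observer as a *virtual measurement*. The resulting combined LMI is feasible whenever the classical one is. On a six-node network it returns moderate gains as the coupling grows by two orders of magnitude.

This suggests a question about larger networks. How many physical sensors keep the LMI feasible at every coupling strength, and how many of them can the virtual measurement replace? Structural feasibility conditions for circle-criterion designs go back to [4], and sensor counts for the observability of discrete-time ReLU networks are studied in [5]. We know of no earlier sensor threshold for either LMI.

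We first use the projection lemma [6] to show that the two LMIs are feasible for the same systems. For random Wilson–Cowan networks with Gaussian sensors, we then show that the number of directions that can be left unmeasured is of order $\sqrt n$. It is asymptotic to $\sqrt{2n/3}$ for well-conditioned connectivity. We also find the limiting coupling margin of Gaussian networks with a fixed fraction of sensors.

The threshold comes from a random intersection of two cones. Such transitions are known for Gaussian data [7] and for data with independent entries [8], but our data are rank-one matrices. The closest problem is random ellipsoid fitting [9, 10], which has symmetric data and a different cone. Our Gaussian replacement follows the method of [9, 11]. Separating a low-rank part of a matrix, or a sparse part of a multiplier, is also an idea used in [10]. No result of [9–11] is assumed here.

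Section 2 fixes the model. Section 3 compares the two LMIs, and Section 4 proves the threshold theorem. Section 5 computes the coupling margin. Section 6 examines the information in the virtual measurement, and Section 7 summarizes.

## 2. Problem statement

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $\mathrm{He}\{X\}=X+X^*$ and $t_\pm=\max(\pm t,0)$. The relations $\succ$ and $\succeq$ include symmetry. A closed convex cone $\mathcal C$ has polar $\mathcal C^\circ$ and metric projection $\Pi_{\mathcal C}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Consider

$$\dot x=Ax+sWf(x)+Bu,\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$ and $s>0$ is the coupling strength. The map $f$ acts component-wise with slopes in $[0,\gamma_i]$, and $\Gamma=\operatorname{diag}(\gamma_i)$ is finite. The matrix $C$ has full row rank $n_y$, with $1\le n_y<n$. Set $d=n-n_y$, and let the columns of $N\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker C$.

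Once $y_2=CAx+sCWf(x)$ has been reconstructed, the observer of [1] is

$$\dot{\hat x}=A\hat x+sWf(\hat\zeta)+Bu+K(y-C\hat x)-K'\big(CA\hat x+sCWf(\hat\zeta)-y_2\big), \tag{2}$$

with $\hat\zeta=\hat x+E(y-C\hat x)$. By [1, Theorem 6], it converges exponentially if

$$\begin{pmatrix}\mathrm{He}\{P((I-K'C)A-KC)\}+qI& sP(I-K'C)W+(I-EC)^\top\Gamma\Lambda\\ *&-2\Lambda\end{pmatrix}\preceq0 \tag{3}$$

for some $P\succ0$, diagonal $\Lambda\succ0$ and $q>0$. We call (3) the *combined LMI*. The *standard LMI* is the case $K'=E=0$.

**Assumption 1** (Wilson–Cowan form). $A=-aI$ with $a>0$, $\Gamma=I$, and $W$ is invertible.

**Assumption 2** (Random network). The entries of $C$ are independent standard Gaussians. The matrix $W$ is independent of $C$, and $O_1WO_2$ has the law of $W$ for all orthogonal $O_1,O_2$.

Examples are Haar orthogonal $W$ and $W$ with independent $\mathcal N(0,1/n)$ entries.

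**Sensor threshold problem.** Define the *coupling margin* $s^*$ as the supremum of the $s$ for which (3) is feasible. Determine for which $d$ one has $s^*=\infty$.

## 3. Comparison with the standard LMI

**Proposition 3** (Equivalence of the two LMIs). *For any $A,W,\Gamma$ and $s$, the following are equivalent.*

(a) *The combined LMI is feasible.*

(b) *The standard LMI is feasible.*

(c) *There are $P_0\succ0$ and a diagonal $\Lambda\succ0$ such that*

$$\Theta(\eta,\delta):=2\eta^\top P_0N^\top(AN\eta+sW\delta)+2\delta^\top\Lambda(\Gamma N\eta-\delta) \tag{4}$$

*is negative definite on the subspace $C(AN\eta+sW\delta)=0$.*

*Proof.* Clearly (b) implies (a).

Assume (a), set $P_0=N^\top PN$, and evaluate (3) at $(N\eta,\delta)$ on the stated subspace. Every term containing a gain vanishes, leaving $\Theta\le-q\|\eta\|^2$. For $\eta=0$ we have $\Theta=-2\delta^\top\Lambda\delta$. This proves (c).

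Assume (c). The projection lemma [6] states that if a quadratic form in $\xi$ is negative definite on $\ker U$ and on $\ker V$, then adding $2(U\xi)^\top JV\xi$ makes it negative definite for some $J$. Since $\Theta$ is also negative definite on $\{\eta=0\}$, there is a $J$ for which

$$\Theta+2\eta^\top JC(AN\eta+sW\delta)$$

is negative definite. Put

$$P=NP_0N^\top+\mathrm{He}\{NJC\}+\mu C^\top C,$$

which is positive definite for large $\mu$. The form $2e^\top P(Ae+sW\delta)+2\delta^\top\Lambda(\Gamma e-\delta)$ is then negative definite on $\{Ce=0\}$. By Finsler's lemma, subtracting $2k\|Ce\|^2$ makes it negative definite for large $k$. Thus (b) holds with $K=kP^{-1}C^\top$ and small $q$. ∎

Feasibility is monotone in $s$. For $0<\theta<1$, the form (4) with $(\theta s,\theta\Lambda)$ at $(\eta,\delta)$ is at most the form with $(s,\Lambda)$ at $(\eta,\theta\delta)$.

Under Assumption 1, set $F=W^{-1}N$. The subspace in (c) is given by $\delta=F\omega$, $\omega\in\mathbb R^d$, and on it

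$$\Theta=2\eta^\top P_0(-a\eta+s\omega)+2(F\omega)^\top\Lambda(N\eta-F\omega). \tag{5}$$

**Proposition 4** (Feasibility at every coupling). *Let Assumption 1 hold.*

(i) *If $-N^\top\Lambda F\succ0$ for some diagonal $\Lambda\succ0$, then $s^*=\infty$. Moreover, one choice of $K,K',P,q$, with $E=0$, satisfies (3) for every $s$, with multiplier $s\Lambda$.*

(ii) *If $s^*=\infty$, then $-N^\top\Lambda F\succeq0$ for some nonzero diagonal $\Lambda\succeq0$.*

*Proof.* (i) Put $P_0=-N^\top\Lambda F$ and $P=\Lambda FP_0^{-1}F^\top\Lambda+C^\top C$. Then $P\succ0$ and $PN=-\Lambda F$. Hence $I+P^{-1}\Lambda W^{-1}$ vanishes on $\ker C$ and can be written as $K'C$. With $K=aK'$, the off-diagonal block of (3) is zero and the first block is $-2aP+qI$. Take $q$ small.

(ii) Suppose that no such $\Lambda$ exists. Strictly separate the compact convex set $\{N^\top\Lambda F:\Lambda\succeq0\text{ diagonal},\ \operatorname{tr}\Lambda=1\}$ from the negative semidefinite cone. This gives $M$ with $\mathrm{He}\{M\}\succeq0$ and $[NMF^\top]_{ii}>0$ for all $i$. After adding a small multiple of $I$, we may assume $\mathrm{He}\{M\}\succ0$.

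Let $\eta$ be centred Gaussian with covariance $X=\frac{s}{2a}\mathrm{He}\{M\}$, and let $\omega=M^\top X^{-1}\eta$. Then $\mathbb E\,\eta\omega^\top=M$, so the first term of (5) has mean zero for every $P_0$. Therefore

$$\mathbb E\,\Theta=2\sum_i\lambda_i\Big[NMF^\top-\tfrac{2a}{s}FM^\top\mathrm{He}\{M\}^{-1}MF^\top\Big]_{ii}.$$

For large $s$ every bracket is positive. Thus (c) fails and $s^*<\infty$. ∎

**Remark 5** (What the second channel provides). Proposition 3 places no bound on the gains, so it is compatible with the gain reductions reported in [1]. Proposition 4(i) gives a case in which the combined gains need not grow with $s$ at all. Those gains satisfy the increasing-only condition of [1, Remark 9] without its regularisation.

## 4. Sensor threshold theorem

Let Assumptions 1 and 2 hold, and choose $N$ uniformly among the orthonormal bases of $\ker C$. Write $F=QT$ with $T=(F^\top F)^{1/2}$. By invariance, the law of $F$ given $N$ does not depend on $N$ and is unchanged by left rotations. Hence $N,Q,T$ are independent, and $N,Q$ are uniform orthonormal frames.

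Define

$$\mathcal C_T=\{MT:\mathrm{He}\{M\}\succeq0\},\qquad\text{so that}\qquad\mathcal C_T^\circ=\{-PT^{-1}:P\succeq0\}. \tag{6}$$

The condition $-N^\top\Lambda F\succeq0$ becomes $N^\top\Lambda Q\in\mathcal C_T^\circ$. Let $\mathcal L_T$ be the span of $\mathcal C_T^\circ$, which has dimension $d(d+1)/2$. The *statistical dimension* [7] of $\mathcal C_T$ is

$$\Delta(T)=\mathbb E\|\Pi_{\mathcal C_T}H\|_F^2,$$

where $H$ is a standard Gaussian $d\times d$ matrix.

### 4.1. Proof steps (heuristics)

1. The matrices $N^\top\Lambda Q$ form a cone with $n$ random generators. For Gaussian generators, it would begin to meet $\mathcal C_T^\circ$ at $n=2\Delta(T)$.
2. For $T=I$, symmetry costs about $d^2/2$ dimensions and definiteness another $d^2/4$. This predicts $n=3d^2/2$.
3. Our generators have rank one, and look Gaussian only against matrices of small operator norm. We treat the remaining low-rank part by a net. Its distribution is symmetric, which keeps the constant unchanged.

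### 4.2. Preliminary estimates

**Proposition 6** (Statistical dimension). *For every $T\succ0$,*

$$\frac{d(d-1)}2\le\Delta(T)\le\frac{3d^2-d}4.$$

*If $d\to\infty$ and the condition number of $T$ tends to $1$, then $\Delta(T)/d^2\to3/4$.*

*Proof.* Statistical dimension is monotone under inclusion and does not depend on the ambient space. Its values for a cone and its polar sum to the ambient dimension [7, Proposition 3.1]. The lower bound follows from $\mathcal L_T^\perp\subset\mathcal C_T$.

The polar of $\mathcal C_T^\circ$ inside $\mathcal L_T$ consists of the $PT^{-1}$ with $P$ symmetric and $\mathrm{He}\{T^{-2}P\}\succeq0$. Testing on eigenvectors of $P$ gives $P\succeq0$. This polar is therefore contained in $-\mathcal C_T^\circ$, with equality for $T=I$. So $\mathcal C_T^\circ$ has statistical dimension at least $d(d+1)/4$. This gives the upper bound, with equality for $T=I$.

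Finally, normalise $\|T\|=1$. The quantity $\|\Pi_{\mathcal C}H\|_F$ is the maximum of $\langle H,\cdot\rangle$ on the unit ball of $\mathcal C$. Hence

$$\|\Pi_{\mathcal C_T}H\|_F\ge\|\Pi_{\mathcal C_I}H\|_F-\|T-I\|\,\|H\|_F,$$

which proves the last claim. ∎

Until Theorem 9, $T=T_n$ is deterministic and $n/d^2$ stays in a compact subset of $(0,\infty)$. We use two published tools.

*Gordon's inequality* [12, 13]. Let $v,w$ range over compact sets and let $\psi(v,w)$ be continuous. If $G,g,h,g_0$ have independent standard Gaussian entries, then

$$\mathbb E\min_v\max_w\big[v^\top Gw+g_0\|v\|\|w\|+\psi\big]\ge\mathbb E\min_v\max_w\big[\|w\|g^\top v+\|v\|h^\top w+\psi\big]. \tag{7}$$

*Restricted isometry* (a consequence of [14, Theorem 3.2]). Let $Y_1,\dots,Y_n\in\mathbb R^p$ be independent, centred and isotropic, with uniformly subexponential one-dimensional marginals. Suppose that $n/p$ is bounded above and below, and that $\max_i|\|Y_i\|^2/p-1|\to0$ in probability. Then there is $\zeta>0$ such that, w.h.p.,

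$$\tfrac p2\|\lambda\|^2\le\Big\|\sum_i\lambda_iY_i\Big\|^2\le2p\|\lambda\|^2\quad\text{whenever }|\operatorname{supp}\lambda|\le\zeta n. \tag{8}$$

Realise $N$ and $Q$ as the polar factors of independent standard Gaussian $n\times d$ matrices $U=\sqrt n\,N\Sigma_1$ and $V=\sqrt n\,Q\Sigma_2$. Since $d/n\to0$, we have $\|\Sigma_j-I\|\to0$ in probability. Let $u_i^\top,v_i^\top$ be the rows of $U,V$, and set

$$X_i=u_iv_i^\top,\qquad\mathcal X\lambda=\sum_i\lambda_iX_i,\qquad\widetilde{\mathcal X}\lambda=nN^\top\operatorname{diag}(\lambda)Q=\Sigma_1^{-1}(\mathcal X\lambda)\Sigma_2^{-1}.$$

Estimate (8) applies to $Y_i=\Pi X_i$, where $\Pi$ is either the identity or the projector onto $\mathcal L_T^\perp$, and $p=\operatorname{rank}\Pi$. Indeed, $X_i$ is isotropic with subexponential marginals. The quartic Gaussian polynomial $\|\Pi X_i\|_F^2$ has mean $p$, and variance $O(d^3)$ by the Poincaré inequality. By hypercontractivity its sixth central moment is $O(d^9)$. A fixed relative deviation thus has probability $O(d^{-3})=o(1/n)$.

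Splitting $\lambda$ into a bounded number of sparse blocks now gives, w.h.p.,

$$\|\mathcal X\|=O(\sqrt n),\qquad\|\widetilde{\mathcal X}-\mathcal X\|=o(\sqrt n). \tag{9}$$

**Proposition 7** (Gaussian replacement). *Fix a bounded Lipschitz function $\ell$ and a sequence $\theta_n\to0$. Let $\|S\|_F\le1$, and let $\mathcal D$ be a nonempty compact set of matrices $D$ satisfying*

$$\|D\|_F\le2,\qquad\|D\|\le\theta_n,\qquad|\langle S,D\rangle|\le\theta_n. \tag{10}$$

*With independent standard Gaussian matrices $G_i$, put*

$$L=\min_{D\in\mathcal D}\sum_i\ell\big(\langle X_i,S+D\rangle\big),\qquad L^G=\min_{D\in\mathcal D}\sum_i\ell\big(\langle X_i,S\rangle+\langle G_i,D\rangle\big).$$

*Then $\mathbb EL-\mathbb EL^G=o(n)$, uniformly over deterministic $S$ and $\mathcal D$.*

*Proof.* We first compare a single summand. Fix $k$ and take $D_1,\dots,D_k\in\mathcal D$. For fixed real $t_j$, put $S'=t_0S$ and $D'=\sum_jt_jD_j$. Gaussian integration gives

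$$\mathbb E\,e^{\mathrm i\langle X_1,S'+D'\rangle}=\det(I+S'S'^\top+\Xi)^{-1/2},\qquad\Xi=\mathrm{He}\{S'D'^\top\}+D'D'^\top.$$

By (10), $\|\Xi\|_F=O(\theta_n)$ and $\operatorname{tr}\Xi=\|D'\|_F^2+O(\theta_n)$. Also $\|(I+S'S'^\top)^{-1}-I\|_F=O(1)$. Expanding the logarithm of the determinant, the expectation equals

$$\det(I+S'S'^\top)^{-1/2}e^{-\|D'\|_F^2/2}+o(1).$$

The main term is $\mathbb E\exp(\mathrm i\langle X_1,S'\rangle+\mathrm i\langle G_1,D'\rangle)$. All variances are bounded, so tightness and Lévy's theorem give, for every bounded continuous $\varphi$,

$$\mathbb E\prod_{j\le k}\varphi\big(\langle X_1,S+D_j\rangle\big)-\mathbb E\prod_{j\le k}\varphi\big(\langle X_1,S\rangle+\langle G_1,D_j\rangle\big)\to0. \tag{11}$$

This holds along every admissible sequence of matrices, hence uniformly.

Now fix $\epsilon>0$ and replace $\mathcal D$ by an $\epsilon$-net contained in it, with at most $(1+4/\epsilon)^{d^2}$ points. By (9), its Gaussian analogue and the boundedness of $\ell$, both expectations change by $O(\epsilon n)+o(n)$. Next replace each minimum by $-\beta^{-1}\log\sum_De^{-\beta(\cdot)}$. For a large fixed $\beta$, this costs at most $\epsilon n$.

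Exchange the summands of $L$ for those of $L^G$ one at a time. Apart from a common term and the factor $-\beta^{-1}$, step $i$ compares the expectations of

$$\log\int\varphi\big(\langle X_i,S+D\rangle\big)\,\pi_i(dD)\quad\text{and}\quad\log\int\varphi\big(\langle X_i,S\rangle+\langle G_i,D\rangle\big)\,\pi_i(dD).$$

Here $\varphi=e^{-\beta\ell}$, and the Gibbs probability measure $\pi_i$ of the other summands is independent of $(X_i,G_i)$. Both integrals lie in a fixed compact subset of $(0,\infty)$. Approximate the logarithm uniformly there by a polynomial, and apply (11) to each power. Each exchange costs $o(1)$, uniformly in $i$. Sum over $i$ and let $\epsilon\to0$. ∎

### 4.3. The transition

**Proposition 8** (Rank-one cone transition). *Let $T$ be deterministic, let $n/d^2$ be bounded above and below, and fix $\varepsilon\in(0,1)$.*

(i) *If $n\ge(2+\varepsilon)\Delta(T)$, then w.h.p. $-N^\top\Lambda QT\succ0$ for some diagonal $\Lambda\succ0$.*

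(ii) *If $n\le(2-\varepsilon)\Delta(T)$, then w.h.p. no nonzero diagonal $\Lambda\succeq0$ satisfies $-N^\top\Lambda QT\succeq0$.*

*Proof.* Write $\mathcal C=\mathcal C_T$ and $\Delta=\Delta(T)$.

*Part (i), decomposition.* Let $r=\lceil\sqrt d\rceil$ and $\theta_n=4/\sqrt r$. The matrices of rank at most $r$ in the Frobenius unit ball have a $1/n$-net $\mathcal S$ of size $\exp(O(rd\log n))=e^{o(n)}$. Truncating the singular value decomposition shows that every $M$ with $\|M\|_F=1$ equals $S+D$, with $S\in\mathcal S$ and $D$ satisfying (10).

Fix $S\in\mathcal S$. Let $\mathcal D$ consist of the $D$ that satisfy (10) and for which $S+D$ is a unit element of $\mathcal C$. Discard $S$ if $\mathcal D$ is empty. With $b=(1-\|S\|_F^2)^{1/2}$, every $D\in\mathcal D$ has $|\|D\|_F-b|\le\sqrt{2\theta_n}$.

*Part (i), Gaussian bound.* Put $\sigma_i=\langle X_i,S\rangle$ and $z=\sigma+bg$, where $g$ is standard Gaussian. We have $\sum_i(t_i)_-=\max_{\mu\in[0,1]^n}(-\mu^\top t)$. Applying (7) conditionally on $\sigma$ gives

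$$\mathbb E\min_{\mathcal D}\sum_i\big(\sigma_i+\langle G_i,D\rangle\big)_-\ge\mathbb E\max_{\mu\in[0,1]^n}\Big[-\mu^\top z-\|\mu\|\max_{\mathcal D}\langle H,D\rangle\Big]-o(n). \tag{12}$$

The error accounts for the $g_0$ term and for replacing $\|D\|_F$ by $b$. The inner maximum is at most $\|\Pi_{\mathcal C}H\|_F+|\langle H,S\rangle|$, whose mean is at most $\sqrt\Delta+1$.

Whatever $S$ is, $z_i$ is symmetric, with variance $1$ and fourth moment at most $9$. Hence, for $b_1>0$,

$$m^2:=\mathbb E\min((z_i)_-,b_1)^2\ge\tfrac12-9/b_1^2.$$

Choose $\mu_i=\min((z_i)_-,b_1)/b_1$, which is independent of $H$. The right side of (12) is then at least

$$\frac{m\sqrt n}{b_1}\big(m\sqrt n-\sqrt\Delta-1\big)-o(n).$$

Since $\Delta\le n/(2+\varepsilon)$, a large fixed $b_1$ makes this at least $2cn$ for large $n$, with $c>0$ independent of $S$.

Let $\ell(t)=\min(t_-,b_2)$, so that $t_-\le\ell(t)+t^2/b_2$. We also have $\mathbb E\max_{\mathcal D}\sum_i(\sigma_i+\langle G_i,D\rangle)^2=O(n)$. A large fixed $b_2$ therefore gives $\mathbb EL^G\ge cn$.

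*Part (i), conclusion.* By Proposition 7 and the bounded differences inequality, $\mathbb P(L<cn/2)\le e^{-c'n}$ for some $c'>0$ and all large $n$. A union bound over $\mathcal S$ shows that, w.h.p.,

$$\sum_i\langle X_i,M\rangle_-\ge cn/2\quad\text{for every unit }M\in\mathcal C.$$

By (9), $\widetilde{\mathcal X}^*M$ then has a negative entry for every nonzero $M\in\mathcal C$. Thus the convex cone

$$\{N^\top\Lambda'Q+P'T^{-1}:\Lambda'\succeq0\text{ diagonal},\ P'\succeq0\}$$

has trivial dual and equals $\mathbb R^{d\times d}$. In particular it contains $-N^\top Q-T^{-1}$. This gives $-N^\top(I+\Lambda')QT=I+P'$, as required.

*Part (ii), a direction of small operator norm.* Let $M_H=\Pi_{\mathcal C}H$. We claim that $\|M_H\|=O(\sqrt d)$ w.h.p. For this claim we may assume, by orthogonal conjugation, that $T$ is diagonal.

By Moreau's decomposition, $M_H=H+PT^{-1}$, where $P\succeq0$ minimises $\|H+PT^{-1}\|_F$. Setting row and column $j$ of $P$ to zero preserves $P\succeq0$ and changes only that row and column of $M_H$. By minimality, $(M_H)_{jj}^2$ is at most the sum of the squared entries of $H$ in row and column $j$. Hence $\mathbb E(M_H)_{jj}^2\le2d$.

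Invariance under conjugation by diagonal sign matrices makes $\mathbb EM_H$ diagonal, so $\|\mathbb EM_H\|\le\sqrt{2d}$. For unit vectors $v,w$, the function $H\mapsto v^\top M_Hw$ is $1$-Lipschitz. Gaussian concentration and a net on the two spheres give $\|M_H-\mathbb EM_H\|=O(\sqrt d)$ w.h.p. This proves the claim.

Concentration also gives $\|M_H\|_F=(1+o(1))\sqrt\Delta$ w.h.p., and $\sqrt\Delta$ is of order $d$. Therefore $M_H/\|M_H\|_F$ belongs w.h.p. to the compact convex set

$$\mathcal D=\{M\in\mathcal C:\|M\|_F\le1,\ \|M\|\le d^{-1/4}\}.$$

*Part (ii), approximate separation.* Fix $0<\kappa<(2-\varepsilon)^{-1/2}-2^{-1/2}$. The minimax theorem and (7) give

$$-\mathbb E\min_{\mathcal D}\sum_i(\kappa-\langle G_i,M\rangle)_+\ge\mathbb E\min_{\mu\in[0,1]^n}\max_{M\in\mathcal D}\Big[\|M\|_F\,g^\top\mu+\|\mu\|\langle H,M\rangle-\kappa\sum_i\mu_i\Big]-O(\sqrt n).$$

At $M=M_H/\|M_H\|_F$ the bracket is at least $\|\mu\|(\|M_H\|_F-\|g_-\|-\kappa\sqrt n)$. This is nonnegative w.h.p., because $\|g_-\|^2/n\to1/2$. On the exceptional event, $M=0$ gives at least $-\kappa n$. The expected minimum on the left is thus $o(n)$.

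Apply Proposition 7 with $S=0$ and $\ell(t)=\arctan((\kappa-t)_+)$. Let $M\in\mathcal D$ attain $L$, and put $\rho_i=(\kappa-\langle X_i,M\rangle)_+$. We obtain $\mathbb E\sum_i\arctan\rho_i=o(n)$.

To control large values of $\rho_i$, let $M^{(i)}$ minimise the same sum with term $i$ omitted, chosen independently of $X_i$. Comparing the two minima gives $\ell(\langle X_i,M\rangle)\le\ell(\langle X_i,M^{(i)}\rangle)$. Hence $\rho_i\le(\kappa-\langle X_i,M^{(i)}\rangle)_+$, and $\mathbb E\rho_i^4=O(1)$. For each $b_3>0$ there is $c_3$ such that $\rho^2\le c_3\arctan\rho+\rho^4/b_3^2$ for all $\rho\ge0$. Letting $n\to\infty$ and then $b_3\to\infty$ yields $\mathbb E\|\rho\|^2=o(n)$.

*Part (ii), conclusion.* Work on the event where (8), (9) and $\|\rho\|=o(\sqrt n)$ hold. Suppose that $\lambda\ge0$, $\|\lambda\|=1$ and $\widetilde{\mathcal X}\lambda\in\mathcal C^\circ$. Then

$$0\ge\langle\widetilde{\mathcal X}\lambda,M\rangle\ge\kappa\sum_i\lambda_i-\|\rho\|-o(\sqrt n),$$

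so $\sum_i\lambda_i=o(\sqrt n)$. Outside its $\lfloor\zeta n\rfloor$ largest entries, $\lambda$ therefore has norm $o(1)$.

Let $\Pi$ project onto $\mathcal L_T^\perp$, of dimension $p=d(d-1)/2$. By (8) and (9),

$$\|\Pi\widetilde{\mathcal X}\lambda\|_F\ge\sqrt{p/2}-o(\sqrt n)>0.$$

This contradicts $\widetilde{\mathcal X}\lambda\in\mathcal C^\circ\subset\mathcal L_T$. ∎

**Theorem 9** (Sensor threshold). *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$.*

(i) *If $d\le(\sqrt{2/3}-\varepsilon)\sqrt n$, then w.h.p. $s^*=\infty$, and the gains of (2) can be chosen independently of $s$.*

(ii) *If $d\ge(1+\varepsilon)\sqrt n$, then w.h.p. $s^*<\infty$.*

(iii) *If $\|W\|\|W^{-1}\|$ is bounded by a constant independent of $n$, then w.h.p. $s^*<\infty$ already for $d\ge(\sqrt{2/3}+\varepsilon)\sqrt n$.*

*The standard LMI has the same margin $s^*$.*

*Proof.* Adding rows to $C$ preserves any solution of (3), since the new outputs can be given zero gain. It therefore suffices to treat the extreme integer $d$ in each statement. For these values, $n/d^2$ is bounded above and below.

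Proposition 8 holds along every deterministic sequence $T$, hence uniformly in $T$. Since $T$ is independent of $(N,Q)$, we may apply it conditionally on $T$.

In case (i), Proposition 6 gives $2\Delta(T)\le3d^2/2$, so Propositions 8(i) and 4(i) apply. In case (ii), it gives $2\Delta(T)\ge d(d-1)$, so Propositions 8(ii) and 4(ii) apply.

In case (iii), $T^2=N^\top(WW^\top)^{-1}N$ is the compression of a matrix of bounded condition number to an independent uniform subspace of dimension $o(n)$. Concentration on the sphere and a net in $\mathbb R^d$ show that its condition number tends to $1$ in probability. Thus $2\Delta(T)/d^2\to3/2$ in probability, and we conclude as in case (ii).

The last assertion is Proposition 3. ∎

**Remark 10** (Gaussian connectivity). A square Gaussian matrix does not have bounded condition number. Proposition 8 still locates the transition at $n=2\Delta(T)$, which places $d/\sqrt n$ asymptotically between $\sqrt{2/3}$ and $1$. We have not evaluated the constant in this case.

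## 5. Coupling margin for a fixed fraction of sensors

For $0<\alpha<1$ and $\tau>0$, define

$$\phi_\alpha(\tau)=\frac{\alpha-1+\tau^2+\sqrt{(1-\tau^2)^2+4\alpha\tau^2}}{\tau},\qquad\phi_\alpha^*=\min_{\tau>0}\phi_\alpha(\tau).$$

**Theorem 11** (Limiting margin). *Let Assumptions 1 and 2 hold, with independent $\mathcal N(0,1/n)$ entries in $W$. If $d/n\to\alpha\in(0,1)$, then $s^*\to2a/\phi_\alpha^*$ in probability.*

*Proof.* In this proof, let $Q$ be a uniformly chosen orthonormal basis of $\ker CW$. Put

$$R=Q^\top N,\qquad G=N^\top WQ,\qquad Z=Q^\top WQ.$$

Then $WQ=NG$ and $Z=RG$. Given $C$ and $N$, the matrices $N^\top W$ and $CW$ are independent. Hence $N,Q,G$ are independent, and $G$ has independent $\mathcal N(0,1/n)$ entries.

*Spectrum.* Polynomials in independent real Gaussian matrices and strongly convergent deterministic matrices converge, in distribution and in norm, to their free counterparts [16, 17]. This applies to $R^\top R$: we may take $N$ to be a coordinate frame, and $QQ^\top$ to be the range projector of a Wishart matrix, whose nonzero spectrum stays away from zero. Moreover, $Z$ has the law of $(R^\top R)^{1/2}G$ up to orthogonal conjugation.

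It follows that, for each $\vartheta$, $\mathrm{He}\{e^{\mathrm i\vartheta}Z\}$ converges in distribution and in norm to $\mathsf z+\mathsf z^*$, where $\mathsf z=\sqrt\alpha\,\mathsf r\mathsf c$. Here $\mathsf c$ is circular and free from $\mathsf r\ge0$, and $\mathsf r^2$ is the compression of a projection $\mathsf q$ by a free projection, both of trace $\alpha$. A finite net makes the norm convergence uniform in $\vartheta$.

We use the free cumulant rules of [18, Lectures 12, 14, 15]. Compression gives $\kappa_k(\mathsf r^2)=\alpha^{k-1}\kappa_k(\mathsf q)$. The element $\mathsf r\mathsf c$ is R-diagonal, with alternating cumulants $\kappa_k(\mathsf r^2)$. Thus the odd cumulants of $\mathsf z+\mathsf z^*$ vanish, and

$$\kappa_{2k}(\mathsf z+\mathsf z^*)=2\alpha^{2k-1}\kappa_k(\mathsf q),\qquad2\sum_{k\ge1}\kappa_k(\mathsf q)t^k=t-1+\sqrt{(1-t)^2+4\alpha t}.$$

The inverse of its Cauchy transform is therefore $w\mapsto\phi_\alpha(\alpha w)$. With $t=\tau^2$,

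$$\frac{\tau^2\phi_\alpha'(\tau)}{1+t}=1-\frac\alpha{1+t}-\frac{1-t}{\sqrt{(1-t)^2+4\alpha t}},$$

which increases strictly from $-\alpha$ to $2$. So $\phi_\alpha$ has a single critical point. The Cauchy transform continues analytically along the real axis down to $\phi_\alpha^*$, where its derivative blows up. Hence $\phi_\alpha^*$ is the right edge of the symmetric limiting spectrum.

*Feasibility.* Let $s<2a/\phi_\alpha^*$. With $\delta=Q\omega$ and $\Lambda=I$, the form (4) is

$$2\eta^\top P_0(-a\eta+sG\omega)+2\omega^\top(R\eta-\omega).$$

By the strict Kalman–Yakubovich–Popov lemma [15], it is negative definite for some symmetric $P_0$ if $\mathrm{He}\{sZ/(a+\mathrm i\nu)\}\prec2I$ for all $\nu\in\mathbb R\cup\{\infty\}$. This holds w.h.p. by the norm convergence. Taking $\omega=0$ shows that $P_0\succ0$, so Proposition 3 applies.

*Infeasibility.* Let $s>2a/\phi_\alpha^*$, and choose $\epsilon>0$ with $2a/s+\epsilon<\phi_\alpha^*$. Let $\Pi$ be the spectral projector of $\mathrm{He}\{Z\}$ on $[2a/s+\epsilon,\infty)$, and put

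$$Y=\big(\tfrac saW-I\big)Q\Pi Q^\top.$$

W.h.p., $\|Y\|=O(1)$ and $\operatorname{tr}Y\ge\frac{s\epsilon}{2a}\operatorname{rank}\Pi\ge cn$ for some $c>0$.

For orthogonal $O$, the map $(W,C)\mapsto(OWO^\top,CO^\top)$ preserves the law of the data and sends $Y$ to $OYO^\top$. Concentration on the sphere therefore gives $\max_i|Y_{ii}-\operatorname{tr}Y/n|\to0$ in probability. So all $Y_{ii}$ are positive w.h.p.

Suppose that condition (c) of Proposition 3 holds. Evaluate it at $\delta=Q\omega$ and $\eta=\frac saG\omega$, where the $P_0$ term vanishes. Summing over an orthonormal basis of the range of $\Pi$ gives $\sum_i\lambda_iY_{ii}<0$, a contradiction. Monotonicity in $s$ completes the proof. ∎

Table 1 evaluates the formula. The limiting margin tends to $a/\sqrt2$ as $\alpha\to1$, so measuring half of all directions does not even double it.

*Table 1. Limiting margin of both LMIs for Gaussian connectivity and sensors.*

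| Sensor fraction $n_y/n$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\lim s^*/a$ | 0.77 | 0.90 | 1.30 | 2.50 | 6.10 |

## 6. Information in the virtual measurement

The two outputs remain sufficient for estimation far beyond the threshold of Theorem 9. The proof combines a sign-vector criterion for injectivity, as in [20], with a counting argument of the type used in [21].

**Proposition 12** (Recovery of the nonlinear term). *Let Assumptions 1 and 2 hold, with $d\le0.11\,n$. W.h.p., for every component-wise $f$ with slopes in $[0,1]$, there is a globally Lipschitz map $\Phi$ such that*

$$f(x)=\Phi\big(Cx,CWf(x)\big)\quad\text{for all }x\in\mathbb R^n.$$

*Consequently, for every $s>0$ and with $y_2$ known exactly, the observer*

$$\dot{\hat x}=-a\hat x+sW\Phi\big(y,(y_2+ay)/s\big)+Bu$$

*has error $e=\hat x-x$ satisfying $\dot e=-ae$.*

*Proof.* The subspaces $\ker C$ and $\ker CW$ are independent and uniform. By Wendel's formula [19], each meets a given closed orthant nontrivially with probability

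$$2^{1-n}\sum_{k<d}\binom{n-1}{k}\le2^{1-n+nh(d/n)},$$

where $h$ is the binary entropy. The probability that some orthant is met by both is at most $2^{2-n(1-2h(d/n))}$. It tends to zero because $h(0.11)<1/2$.

Outside this event, compactness gives $c>0$ such that

$$\max\big(\|Ce\|/\|e\|,\ \|CW\delta\|/\|\delta\|\big)\ge c$$

for all nonzero $e,\delta$ with $e_i\delta_i\ge0$ for every $i$. Apply this to $e=x'-x$ and $\delta=f(x')-f(x)$. Since $\|\delta\|\le\|e\|$, we get $c\|\delta\|\le\|Ce\|+\|CW\delta\|$.

Thus $\Phi$ is well defined and Lipschitz on the attained pairs, and Kirszbraun's theorem extends it. The error equation follows from $y_2+ay=sCWf(x)$. ∎

This is an existence result. It gives no efficient way to evaluate $\Phi$.

**Remark 13** (Sensors that read single nodes). The assumption on $C$ matters. Under Assumption 1, suppose that $C=[I\ \ 0]$ and that the block of $W$ from hidden to measured nodes is injective, which is generic for $d\le n/2$. On $\ker CW$, the vector $\delta$ is then controlled by its measured part. Condition (c) of Proposition 3 holds with $P_0=I$, $\Lambda=\operatorname{diag}(\mu I,I)$ and $\mu$ large, so $s^*=\infty$. Theorems 9 and 11 concern dense sensors and do not cover the two-node sensors simulated in [1].

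## 7. Conclusion

We have studied how the feasibility of the combined observer LMI depends on the number of sensors. The results are:

(i) with finite slope bounds and unrestricted gains, the virtual measurement does not enlarge the class of feasible systems (Proposition 3);

(ii) under Assumptions 1 and 2, feasibility at every coupling allows of order $\sqrt n$ unmeasured directions, with a sharp threshold at $\sqrt{2n/3}$ for well-conditioned connectivity (Theorem 9);

(iii) for Gaussian connectivity and sensors with $d/n\to\alpha\in(0,1)$, the coupling margin converges to $2a/\phi_\alpha^*$ (Theorem 11);

(iv) under Assumptions 1 and 2, a nonlinear use of the exact virtual measurement gives, w.h.p., an observer at every coupling for $d\le0.11\,n$ (Proposition 12).

It remains open whether an efficiently computable design can close the gap between (ii) and (iv).
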